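# THE GLOBAL COST OF COUPLING ONE EQUATION TO A GRADIENT SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the number of function evaluations needed to solve $G(u,t)=0$, $N(u,t)=0$ without a good initial guess, where $u\in R^n$ and $t$ and $N$ are scalars. We assume that $G$ is a gradient in $u$, that all eigenvalues of $G_u$ except the smallest are at least 1, and that $(G,N)$ is smooth, $L$-Lipschitz and the identity outside the unit cylinder. If the smallest eigenvalue is at least $-1/2000$, we show that residual $\epsilon$ can be reached with $(L/\epsilon)^{O(1)}$ evaluations, independently of $n$. Without this restriction, for $n\ge3$ and $L$ above an absolute constant, every randomized algorithm needs $(cL)^{\lfloor (n-1)/2\rfloor}$ evaluations in the worst case to reach residual $1/4$. For fixed $n\ge2$ the exact order is $L^n$, as for systems with no gradient structure.

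We also treat $G=\nabla E(u)-tf$, where $E$ is a positive definite quadratic outside a ball and its Hessian has at most one small eigenvalue. For suitable constants independent of $n$, an exponential lower bound holds for every linear continuation condition that is uniformly transversal to the outer branch and has $N_u$ bounded away from the multiples of $f$. If instead $N_u$ is a positive multiple of $f$ and $N_t\geq0$, Chan's approximate Newton method with a gradient solver reduces the residual globally at a rate independent of $n$.

**Keywords:** Coupled nonlinear systems, continuation methods, turning points, gradient systems, evaluation complexity.

## 1. Introduction

We consider coupled nonlinear systems

$$C(z)\equiv\begin{pmatrix}G(u,t)\\ N(u,t)\end{pmatrix}=0,$$

where $z=(u,t)$, $u\in R^n$, $n\ge2$, $t\in R$ and $N$ is a scalar function. Such systems arise at every step of a continuation method [8]. Often an efficient iteration $S$ is available for $G(u,t)=0$ with $t$ fixed, and one would like the extra equation to add little to its cost.

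Chan [4] showed that this is possible locally. His approximate Newton method (ANM) calls $S$ twice per step and converges near a regular solution if $S$ is sufficiently contractive. The recursive projection method of Shroff and Keller [13] allows a few directions in which $S$ does not contract, but its theory is also local. Globally, a uniform contraction $S$ can be combined with bisection in $t$. This argument fails once the solution curve has turning points.

We study the global question in a setting that is favorable apart from the presence of turning points. Let $\Omega=\{|u|\le1,\ |t|\le1\}$, where $|\cdot|$ is the Euclidean norm, and let $\lambda_1\le\lambda_2$ denote the two smallest eigenvalues of a symmetric matrix. For $L\ge1$, let $\mathcal G(n,L)$ be the class of smooth systems such that:

1. $G=V_u$ for a potential $V(u,t)$.
2. $\lambda_2(G_u)\ge1$ everywhere.
3. $C$ is $L$-Lipschitz, and $V=|u|^2/2$ and $N=t$ outside $\Omega$.

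A solution exists by Brouwer's theorem. We call $z$ an *$\epsilon$-solution* if $|C(z)|\le\epsilon$. For fixed $t$, the solver $S=u-G/L$ started at $0$ reaches $|G|\le\epsilon$ within $L^2/\epsilon^2$ steps. Moreover, at every point $S_u$ is contractive on a hyperplane.

We measure cost in *evaluations*. Our algorithms use only values of $C$. In the lower bounds, an evaluation returns $V$, $N$ and all their derivatives at a point, so Newton-type methods are covered. The lower bounds apply to the worst-case number of evaluations of any randomized algorithm that succeeds with probability at least $1/2$ on every instance.

For general nonlinear systems, exponential lower bounds go back to Hirsch, Papadimitriou and Vavasis [7]. The exact order in fixed dimension is due to Chen and Deng [5] and, for randomized algorithms, to Chen and Teng [6]. Rubinstein [12] adapted the construction of [7] to the Euclidean norm. These hard instances have no gradient structure. The closest structured result we know is the exponential bound for min-max problems of Bernasconi, Castiglioni, Celli and Hollender [2]. There both blocks of variables are large and the accuracy shrinks with the dimension. Here the second block is one equation and the accuracy is constant.

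In Section 2, we give an algorithm whose cost is polynomial in $L/\epsilon$ and independent of $n$, provided $\lambda_1(G_u)\ge-1/2000$. It allows turning points and bifurcations. In Section 3, we show that without this proviso the cost is exponential in $n$ once $L$ exceeds an absolute constant. We also show that in fixed dimension, Conditions 1 and 2 save at most a constant factor in finding a $1/4$-solution. As in [7], we hide a long path in the system. The new ingredient is to carry it by critical points of a potential with only one nonconvex direction. Section 4 treats linear continuation conditions, and Section 5 contains some concluding remarks.

## 2. Algorithm

Throughout this section, $C\in\mathcal G(n,L)$ and

$$\lambda_1(G_u)\ge-\delta,\qquad \delta=1/2000 .$$

Constants in $O(\cdot)$ are absolute. The basic observation is that $G$ cannot be nearly constant on the vertices of a well-shaped triangle.

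**Lemma 2.1.** *If the mutual distances of $a_1,a_2,a_3\in R^n$ lie in $[\ell,1.1\ell]$, $\ell>0$, then $|G(a_i,t)-G(a_1,t)|>24\delta\ell$ for $i=2$ or $i=3$.*

*Proof.* Suppose not, and suppress $t$. On the plane of the triangle, the function

$$\psi(u)=V(u)-V(a_1)-G(a_1)^T(u-a_1)+\tfrac{\delta}{2}|u-a_1|^2$$

is convex and nonnegative. Since $\psi(a_i)\le\nabla\psi(a_i)^T(a_i-a_1)\le28\delta\ell^2$, we have $\psi\le28\delta\ell^2$ on the triangle. Condition 2 and convexity show that the planar Laplacian of $\psi$ is at least 1. The triangle contains a disc of radius $\ell/4$, so the mean of $\psi$ on the boundary of this disc is at least $\ell^2/64$. But $28\delta<1/64$. ∎

Let $R(u,t)$ be the minimizer of $V(a,t)+\delta|a-u|^2$ over $a$. It is the solution of

$$G(a,t)+2\delta(a-u)=0. \tag{2.1}$$

The function being minimized is $\delta$-strongly convex. Therefore gradient descent with $t$ fixed computes $R$ at a linear rate, and

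$$|R(u,t)-R(u',t')|\le2|u-u'|+(L/\delta)|t-t'| .$$

By (2.1) and Condition 3, $R(\cdot,t)$ maps the unit ball into itself.

**Lemma 2.2.** *There is an absolute constant $K$ such that the image under $R(\cdot,t)$ of any ball of radius $r$ can be covered by $K$ balls of radius $r/2$.*

*Proof.* Take points of the image that are pairwise more than $r/2$ apart. Their distances lie in $[r/2,4r]$, which is covered by 22 intervals $[\ell,1.1\ell]$ with $\ell\ge r/2$. By (2.1), the values of $G$ at two of the points differ by at most $2\delta(2r+4r)\le24\delta\ell$. Color each pair by an interval containing its distance. Lemma 2.1 excludes a monochromatic triangle, so Ramsey's theorem bounds the number of points. A maximal such set gives the cover. ∎

As in the construction of $\hat S$ in [4], we iterate $R$ $k$ times with $t$ fixed. Put $\eta=2^{-k}$, assume $2^k\ge 2L$, and define $\Phi:\Omega\to\Omega$ by

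$$\Phi(u,t)=\big(R^k(u,t),\ \mathrm{clip}(t-N(u,t))\big),$$

where clip is the projection onto $[-1,1]$. This map has a Lipschitz bound $\Lambda=O(4^k)$, which we take to be at least 1. Applying Lemma 2.2 $k$ times for each $t$ in a grid of spacing $\eta/\Lambda$, we find that

$$\Phi(\Omega)\ \text{is covered by } m=2^{pk}\ \text{balls of radius }3\eta, \tag{2.2}$$

where $p$ is an absolute integer. Iterated coverings of this kind are familiar from dimension estimates for invariant sets [10].

Thus $\Phi$ has a small range, although we do not know where it lies. The algorithm discovers as much of it as it needs. Put $s=4p$. For a finite set $Y\subset\Omega$, let $\Sigma(Y)$ be the union of the simplices spanned by $0$ and at most $s+1$ points of $Y$.

**Algorithm SSM** (*Sparse Simplex Method*): Start with $Y=\emptyset$.

1. Choose a grid in $\Sigma(Y)$ that comes within $\eta/\Lambda$ of every point of $\Sigma(Y)$. At each grid point, compute a point of $\Omega$ within $\eta$ of the value of $\Phi$.
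2. If a computed value is more than $8\eta$ from $Y$, add one such value to $Y$ and go to Step 1.
3. Return the grid point with the smallest computed value of $|\Phi(z)-z|$.

**Theorem 2.1.** *Let $C\in\mathcal G(n,L)$ satisfy $\lambda_1(G_u)\ge-1/2000$, and let $0<\epsilon\le1$. With $k=2\log_2(L/\epsilon)+O(1)$, Algorithm SSM returns an $\epsilon$-solution after $(2L/\epsilon)^{O(1)}$ evaluations.*

*Proof.* The exact values corresponding to the points of $Y$ are more than $6\eta$ apart, so $|Y|\le m$ by (2.2). Since $s$ is constant, each grid needs $2^{O(k)}$ points. Each value of $\Phi$ needs $O(Lk^2)$ evaluations. This proves the cost bound. At termination, every point of $\Phi(\Sigma(Y))$ is within $b=10\eta$ of $Y$.

We partition $Y$ into clusters by ball growing [9]. Put $\xi=\eta^{1/4}$. Choose an untreated point $y$, and let $Y_j$ be the set of untreated points within $4bj$ of it. Take the first $j\ge0$ with $|Y_{j+1}|\le(1+\xi)|Y_j|$. Then $j\le2\xi^{-1}\log m$. Make $Y_j$ a cluster with center $y$, set $Y_{j+1}\setminus Y_j$ aside, and continue until all points have been treated.

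The clusters from this pass are more than $4b$ apart, and at most a fraction $\xi$ of the points are set aside. Repeat the procedure on those points. Since $m\xi^{s+1}<1$, none remain after $s+1$ passes. Every cluster $Q$ lies within $O(\eta^{3/4}k)=O(\sqrt\eta)$ of its center $y_Q$.

Now define

$$\varphi_Q(z)=\max\{0,\,2-\mathrm{dist}(z,Q)/b\},\qquad
\pi(z)=\frac{\sum_Q\varphi_Q(z)\,y_Q}{\max\{1,\sum_Q\varphi_Q(z)\}} .$$

At each $z$, at most one weight from each pass is nonzero. Hence $\pi$ maps $\Omega$ continuously into $\Sigma(Y)$. If $z$ is within $b$ of $Y$, the weights sum to at least 1, and so $|\pi(z)-z|=O(\sqrt\eta)$.

By Brouwer's theorem, there is a point $z'=\Phi(\pi(z'))$. It lies within $b$ of $Y$. Therefore $\Phi$ moves the point $\pi(z')\in\Sigma(Y)$ by $O(\sqrt\eta)$. By the choice of the grid, the returned point $z=(u,t)$ also satisfies

$$e\equiv|\Phi(z)-z|=O(\sqrt\eta).$$

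It remains to bound $C(z)$. Since $R$ does not increase $V$,

$$V(u)-|G|e-\tfrac L2e^2\le V(R^ku)\le V(Ru)\le V(u)-\frac{|G|^2}{2(L+2\delta)} .$$

This gives $|G|\le3Le$. If the clipping were active at $z$, then $|t|\ge1-e$, and Condition 3 would give $|t-N|\le(L+1)e<1$, a contradiction. Hence $|N|\le e$, and the choice of $k$ completes the proof. ∎

## 3. Lower Bounds

We now drop the restriction on $\lambda_1$. The idea is to make $N$ negative in a thin tube around a hidden path and positive in the surrounding region. The tube must contain a branch of $G=0$ and have no zero of $G$ on its boundary. The branch will consist of minima where the path ascends in $t$ and of saddle points where it descends. These are joined by the standard cubic model of a turning point [3]. The main task is to localize these models without violating Condition 2.

Call a smooth function on $R^n$ *2-convex* if its Hessian is everywhere positive semidefinite on some hyperplane, that is, if $\lambda_2\ge0$. This property is preserved by nonnegative multiples, by adding a convex function and by sums with disjoint supports. If $Q$ is convex and $g$ is nondecreasing, then $g(Q)$ is 2-convex, because its Hessian is $g'Q''+g''\nabla Q\nabla Q^T$.

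Fix a unit vector $e$, write $u=xe+y$ with $y\perp e$, and let $B_r$ be the ball of radius $r$ about 0. Fix the following smooth functions:

- $\chi(u)\in[0,1]$, a function of $|u|^2$ equal to 1 on $B_1$ and to 0 outside $B_2$;
- $g(r)$, nondecreasing, equal to $r-9$ for $r\le4$ and to 0 for $r\ge9$;
- $q(x)$, convex, zero on $[-2,2]$ and at least 9 outside $[-3,3]$.

Define

$$D=g(|y|^2+q(x)),\qquad W_+=g(|u|^2),\qquad W_-=-x^2\chi(u)+K_1D .$$

All three vanish outside $B_5$, and $D=|y|^2-9$ on $B_2$. The first two are 2-convex. So is $W_-$ for a large absolute constant $K_1\geq 1$: on $B_2$ its Hessian is positive on $e^\perp$, and elsewhere $W_-=K_1D$. We call the pairs $(W_\pm,\chi(2u))$ the positive and negative *particles*. The second member of each pair marks the tube.

To join two particles, put

$$U_0=W_+(u-6e)+W_-(u+6e),\qquad \zeta_0=\chi(2u-12e)+\chi(2u+12e),$$

$$\hat D=K_2D(u/12),\qquad F_\lambda=(x^3/3-\lambda x)\chi(u/12)+\hat D,\qquad \zeta_1=\chi(u/6).$$

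Interpolate linearly between consecutive pairs in the list

$$(U_0,\zeta_0),\ (U_0+\hat D,\zeta_0),\ (F_{36},\zeta_0),\ (F_{36},\zeta_1),\ (F_{-1},\zeta_1),\ (F_{-1},0),\ (0,0). \tag{3.1}$$

**Lemma 3.1.** *For a large absolute constant $K_2$, every pair $(U,\zeta)$ along (3.1) vanishes outside $B_{60}$, $U$ is 2-convex, and $\nabla U\ne0$ wherever $0<\zeta<1$.*

*Proof.* The statement about supports is immediate. In the first step, $\hat D$ is convex on the support of $U_0$, so $U$ is 2-convex. In steps two to five, $U-\hat D$ is supported in $B_{24}$ and has bounded Hessian. For large $K_2$, the Hessian of $U$ on $B_{24}$ is therefore positive on $e^\perp$. In the last step, $U$ is a nonnegative multiple of $F_{-1}$.

In the first two steps, $0<\zeta<1$ implies $1/2<|u\mp6e|<1$. There $U$ is a function of $x$ plus a positive multiple of $|y|^2$, and $U_x$ has the sign of $\pm(x\mp6)$. Hence $\nabla U\neq0$.

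In steps three to five, $\zeta$ is supported in $B_{12}$ and $U=F_\lambda$ with $\lambda\le36$. The only critical points in $B_{12}$ are $\pm\sqrt\lambda\,e$, for $\lambda\ge0$, and $\zeta=1$ at these points. In the last step $\zeta=0$. ∎

All these functions are fixed smooth functions of $(x,|y|^2)$. Their derivatives are therefore bounded in operator norm independently of $n$. By compactness, there is an absolute $c_0>0$ such that

$$|\nabla U|\ge c_0\quad\text{wherever}\quad 1/4\le\zeta\le3/4, \tag{3.2}$$

both along (3.1) and for the single particles.

Let $0<\omega\le1$ and $0<h\le1/10$. An *$(\omega,h)$-link* is a finite union of disjoint directed polygonal paths and cycles in $R^n\times R$ with the following properties:

1. On each edge, the change in $t$ is in absolute value at least $\omega$ times the length.
2. Adjacent edges form an angle of at least $\omega$. Any two disjoint vertices or edges are at least $h$ apart.
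3. One path begins with the edge from $(0,-0.8)$ to $(0,-0.5)$. All other edges lie in $\frac12\Omega$.

An *end* is a vertex of degree one other than $(0,-0.8)$.

**Lemma 3.2.** *To every $(\omega,h)$-link corresponds a system in $\mathcal G(n,K_\omega/h)$, where $K_\omega$ depends only on $\omega$, such that:*

*(a) Every $1/4$-solution lies within $h/3$ of an end. Near each end there is exactly one solution, and it is regular.*

*(b) In a neighborhood of any $z$, the functions $V$ and $N$ are determined by the part of the directed link within $h/3$ of $z$.*

*(c) The functions $V-|u|^2/2$ and $N-t$, with their first two derivatives, have bounds depending only on $\omega$ and $h$.*

*Proof.* Let $\rho$ be a small multiple of $h$. The multiple, and the constants in $O(\cdot)$, depend only on $\omega$. To *place* a pair $(U,\zeta)$ at $p\in R^n$ means to form the functions

$$\rho\,U((u-p)/\rho),\qquad \zeta((u-p)/\rho).$$

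Each edge is the graph of an affine function $p(t)$ with $|p'|\le1/\omega$. Place a positive particle at $p(t)$ on each ascending edge and a negative one on each descending edge. Near a vertex $(u_0,t_0)$, make the following changes. Each elementary change takes a $t$-interval of length $\rho$ and uses a fixed smooth step function with positive derivative inside that interval.

- If the two edges lie on opposite sides of $t=t_0$, they carry the same particle. Round off the corner of $p(t)$.
- If both lie below $t_0$, they carry opposite particles, with velocities differing by at least $\omega$. Up to $t_0-20\rho/\omega$ the centers are thus at least $20\rho$ apart. At that point bring them to rest along their edges. Move their midpoint to $u_0$, rotate their difference in a plane, and shorten it until the particle of sign $\pm$ is at $u_0\pm6\rho e$. Then carry out (3.1), placed at $u_0$. If both edges lie above $t_0$, do the same with $t$ reversed.
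- At a vertex of degree one, first scale $\zeta$ down to zero and then $U$, as the vertex is approached.

All changes occur within $O(\rho)$ of the vertex. For small $\rho/h$, the supports of distinct pairs are disjoint. Summing them gives smooth functions $\bar U(u,t)$ and $\bar\zeta(u,t)$, and $\bar U$ is 2-convex in $u$. Their $j$-th derivatives are $O(\rho^{1-j})$ and $O(\rho^{-j})$ respectively, for $j\le2$.

To attach the tube to the outer branch, fix three more smooth functions:

- $k(r)$, nondecreasing, equal to $r-0.5$ for $r\le0.4$ and to 0 for $r\ge0.5$;
- $\psi(t)\in[0,1]$, equal to 1 on $[-0.7,-0.6]$ and supported in $[-0.75,-0.55]$;
- $b(u,t)\in[0,1]$, a function of $(|u|^2,t)$ equal to 1 on $0.6\,\Omega$ and to 0 outside $0.7\,\Omega$.

With a large absolute constant $K_3$, set

$$V=\tfrac12|u|^2+\psi(t)\,k\big(\sqrt{\rho^2+|u|^2}\big)+K_3\bar U,\qquad N=t+(1-t)b-2\bar\zeta .$$

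The middle term of $V$ is 2-convex in $u$. Its support meets only the particle on the first edge, and it is convex there. Hence $\lambda_2(V_{uu})\ge1$. The Lipschitz bound, (b) and (c) follow from the construction.

For (a), note that $G=u$ when $|u|\ge0.6$, and that $|N|\ge0.6$ when $t\ge0.6$ or $t\le-0.7$. Suppose next that $-0.7\le t\le-0.6$. If $|u|\le\rho/2$, then $\bar\zeta=1$ and $N\le-1$. Otherwise all three terms of $V$ have nonnegative radial derivatives, and one of the first two has radial derivative at least $1/3$.

There remains $0.6\,\Omega$, where $N=1-2\bar\zeta$. Here $|N|\le1/4$ implies $1/4\le\bar\zeta\le3/4$. The first two terms of $V$ have bounded gradients. For large $K_3$, (3.2) therefore gives $|G|\ge1$, except where $\zeta$ is being scaled down at an end.

In that case $G$ is affine in $u$ on $|u-p(t)|\le\rho$, with nonsingular $G_u$. Its single zero lies in $|u-p(t)|<\rho/2$. On this smaller ball $N$ depends only on $t$ and has one simple zero. This gives exactly one solution, and the Jacobian there is block triangular and nonsingular. ∎

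It remains to choose links whose ends are hard to find. We first use the routing idea of [12] and a standard random path argument (see [1]).

**Theorem 3.1.** *There are absolute constants $c,L_0>0$ such that, for $n\ge3$ and $L\ge L_0$, finding a $1/4$-solution in $\mathcal G(n,L)$ requires at least*

$$(cL)^{\lfloor (n-1)/2\rfloor}$$

*evaluations. This holds even if the solution is unique and regular, and all global minimizers of $V(\cdot,t)$ are given in advance for every $t$.*

*Proof.* Put $r=\lfloor(n-1)/2\rfloor$ and write $u=(a,b,\ell)\in R^r\times R^r\times R$. Any remaining coordinate is zero on the link. Let $h=K_{1/3}/L$. By comparison of volumes, the ball of radius $1/10$ in $R^r$ contains an $h$-separated set $P$ with $0\in P$ and $m\equiv|P|\ge(10h)^{-r}$.

Take a directed graph on $P$ with in- and out-degrees at most one, in which a path starts at 0. Represent each arc $v\to w$ by the four edges through the following points $(a,b,\ell,t)$:

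$$(v,v,0.3,-0.1),\ (v,w,0.4,0),\ (v,w,0.3,0.1),\ (w,w,0.2,0),\ (w,w,0.3,-0.1).$$

Add the required first edge, and join it to $(0,0,0.3,-0.1)$.

We check that this is a $(1/3,h)$-link for small $h$. The slope condition is immediate, and all angles are right or obtuse. The edges of an arc project onto the four sides of a fixed square in the $(\ell,t)$-plane. Edges over opposite sides are a fixed distance apart. For two edges over equal or adjacent sides, one of the blocks $a,b$ is constant on both, with values in $P$. If the values agree, the edges coincide or share a vertex. Otherwise they are at least $h$ apart. The same argument applies to vertices and to the joining edge.

Let a *query* at $v\in P$ return its predecessor and successor. By Lemma 3.2(b), an evaluation at $z$ can be simulated by at most two queries, at the points of $P$ within $h/3$ of the blocks $a$ and $b$ of $z$.

Now take the graph to be a uniformly random path through all of $P$, starting at 0. The system has one solution, which is regular, and any $1/4$-solution identifies the last vertex. As long as this vertex has not been queried, the arcs revealed by at most $Q$ queries split $P$ into at least $m-2Q$ segments. The order of the segments after the first is uniformly distributed. Thus $Q<(m-1)/4$ queries hit the last vertex with probability at most

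$$\frac{Q}{m-2Q-1}<\frac12 .$$

A successful algorithm with $q$ evaluations must therefore satisfy $2q+1\ge(m-1)/4$, which gives the bound.

Finally, $V$ does not depend on the random path when $t\le-0.2$ or $|u|\le0.1$. For $t\ge-0.2$ we have $V=|u|^2/2+O(h)$, so all global minimizers lie in $|u|<0.1$. They therefore carry no information about the path. ∎

For the exact order in fixed dimension $k\ge2$, we use two known results, whose constants depend on $k$.

- A point with $|\Phi(x)-x|_\infty\le\eta$, for a $\Lambda$-Lipschitz map of $[0,1]^k$ into itself with $\Lambda\geq1$, can be found deterministically with $O((\Lambda/\eta)^{k-1})$ evaluations [5].
- Consider maps $F$ from a grid of side $M_0$ to $\{0,\pm e_1,\dots,\pm e_k\}$ such that $v+F(v)$ is in the grid and no grid cell has opposite nonzero values at its corners. Finding a zero requires $\Omega(M_0^{k-1})$ randomized queries [6].

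**Theorem 3.2.** *For fixed $n\ge2$, the number of evaluations needed to find a $1/4$-solution in $\mathcal G(n,L)$ is $\Theta(L^n)$ as $L\to\infty$. The same order holds for the class of all $L$-Lipschitz systems with $C(z)=z$ outside $\Omega$.*

*Proof.* Put $k=n+1$ and allow constants to depend on $k$. For the upper bound, apply [5] to the projection of $z-C(z)$ onto $[-2,2]^k$, with $\eta=1/(4\sqrt k)$. This map vanishes outside $\Omega$. An approximate fixed point therefore lies in $[-1,1]^k$, and the projection is inactive there. Such a point is a $1/4$-solution.

For the lower bound, we reduce an arbitrary $\Lambda$-Lipschitz map $\Phi$ of $[0,1]^k$ into itself to a link, using the paths from Sperner's lemma. At a point of the grid of spacing $1/M$, call the index $i$ *high* if $x_i>\Phi_i(x)$ or $x_i=1$. Add a layer $x_k=1+1/M$, on which $i$ is high if $x_i>0$. Label each point by its smallest high index, or by $k+1$ if there is none. Use Kuhn's triangulation, whose simplices are obtained by increasing the $k$ coordinates one at a time.

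A simplex with all $k+1$ labels lies in the original cube. Each component of $x-\Phi(x)$ takes both a nonnegative and a nonpositive value at its vertices. Hence $|\Phi(x)-x|=O((\Lambda+1)/M)$ on it.

Call a facet with labels $1,\dots,k$ a *door*. The face $x_i=0$ lacks the label $i$, and the face $x_i=1$, $i<k$, lacks the label $k$. On the added face, labels do not increase as coordinates increase. A door there must start at $x_1=\dots=x_{k-1}=0$ and increase the coordinates in the order $k-1,\dots,1$. Thus there is exactly one boundary door.

Join the barycenter of each door to those of the adjacent simplices. Direct each crossing by the orientation of the labeled vertices of the door. A simplex with two doors is then entered through one and left through the other [11]. We obtain directed paths and cycles, and we may assume that one path starts at the boundary door. All other endpoints belong to completely labeled simplices.

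These edges lie in the barycentric subdivision of a periodic triangulation. They have finitely many directions, and disjoint vertices or edges are $\Omega(1/M)$ apart. Scale the box to diameter $1/4$ and put the barycenter of the boundary door at $(0,-1/4)$. Turn the added face toward negative $t$, with a small fixed tilt so that $t$ is constant on no edge. Attaching the axis from $(0,-0.8)$ gives a link with $\omega=\Omega(1)$ and $h=\Omega(1/M)$.

Lemma 3.2 yields a system with $L=O(M)$. Each evaluation costs $O(1)$ values of $\Phi$, and a $1/4$-solution locates a completely labeled simplex.

Finally, let $\Phi$ be the multilinear interpolant of $v+F(v)$, scaled to the unit cube. Then $\Lambda=O(1)$. On any cell without a zero of $F$ at a corner, $|\Phi(x)-x|_1=1/M_0$. Taking $M$ to be a large constant multiple of $M_0$ and applying [6] proves the lower bound. ∎

## 4. Arclength Continuation

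In Section 3 the function $N$ was nonlinear and unknown. In continuation it is linear and chosen by the user. We now show that the difficulty persists, even when the parameter is a simple load:

$$G(u,t)=\nabla E(u)-tf,\qquad N(u,t)=a^Tu+bt,\qquad |f|=1,\quad |a|^2+b^2=1 .$$

Let $A$ be a known symmetric matrix with $I\le A\le\Lambda I$. Let $\mathcal E(A,L,\mu)$ be the class of smooth functions with

$$E=\tfrac12u^TAu\ \text{ for }|u|\ge1,\qquad \|E''\|\le L,\qquad\lambda_2(E'')\ge\mu>0 .$$

Outside the unit ball, the solution branch is $u=tA^{-1}f$. Put

$$\beta=a^TA^{-1}f+b,\qquad \alpha=a^Tf,\qquad\theta=|a-\alpha f| .$$

We assume $\beta>0$. The two ends of the branch then lie on opposite sides of $N=0$, and a solution exists by Brouwer's theorem. The task is to find a point with $N=0$ and $|G|\le\epsilon$.

First suppose that $\theta=0$. Since $N$ is linear and $S=u-G/L$ is affine in $t$, a step of Algorithm ANM [4] amounts to solving

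$$u_{i+1}=S(u_i,t_{i+1}),\qquad N(u_{i+1},t_{i+1})=0 .$$

In this case it is a proximal gradient step, and the usual descent argument applies.

**Theorem 4.1.** *If $a=\alpha f$ with $\alpha>0$ and $b\ge0$, then for every $E\in\mathcal E(A,L,\mu)$, Algorithm ANM with $S=u-G/L$, started at $(0,0)$, reaches $N=0$, $|G|\le\epsilon$ within $\lceil4L^2/\epsilon^2\rceil$ steps.*

*Proof.* Put $d=u_{i+1}-u_i$. Then $\nabla E(u_i)=t_{i+1}f-Ld$ and $f^Td=-(b/\alpha)(t_{i+1}-t_i)$. Therefore

$$E(u_{i+1})-E(u_i)\le t_{i+1}f^Td-\tfrac L2|d|^2\le-\tfrac{b}{2\alpha}(t_{i+1}^2-t_i^2)-\tfrac L2|d|^2 .$$

Also $|G(u_{i+1},t_{i+1})|\le2L|d|$. Hence $E+bt^2/(2\alpha)$ decreases by at least $|G(u_{i+1},t_{i+1})|^2/(8L)$ in each step. Its total decrease is at most $L/2$, because $E$ has a minimizer in the unit ball. ∎

When $\theta>0$, no algorithm has such a bound.

**Theorem 4.2.** *Given $\Lambda\ge1$, $\beta_0,\theta_0>0$ and $B>1$, there are constants $L,\mu,\epsilon>0$ with the following property. For every $n\ge5$ and all $A,f,a,b$ as above with $\beta\ge\beta_0$ and $\theta\ge\theta_0$, finding a point with $N=0$ and $|G|\le\epsilon$ in the class $\mathcal E(A,L,\mu)$ requires at least $B^n$ evaluations.*

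*Proof.* Take the hard systems $(V_w(w,\tau),\tilde N(w,\tau))$ of Theorem 3.1 with $w\in R^{n-2}$. Choose their Lipschitz constant, depending only on $B$, so that they require $B^n$ evaluations. Put $W=V-|w|^2/2$ and $M=\tilde N-\tau$. By Lemma 3.2(c), these functions and their first two derivatives are bounded independently of $n$.

Write $a=\alpha f+\theta f'$, where $f'$ is a unit vector orthogonal to $f$. Let $\kappa,\sigma>0$ be small and put $\gamma=(\alpha+b)/\theta-\kappa\sigma$. Introduce coordinates $(\tau,s,u')$ by

$$u=\tau f+(s-\gamma\tau)f'+u',\qquad u'\perp f,f' .$$

This change of coordinates and its inverse are bounded in terms of $\theta_0$, and

$$N=\theta(s+\kappa\sigma\tau)+b(t-\tau). \tag{4.1}$$

With $w=u'/\sigma$, $r=s/\sigma$ and the one-dimensional version of $\chi$, define

$$E_1=\tfrac12(\tau^2+s^2+|u'|^2)+\sigma^2\chi(s)W(w,\tau)-\kappa\sigma^2\,r\chi(r)M(w,\tau).$$

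In these coordinates its Hessian is

$$\mathrm{diag}\big(1,\,1,\,I+\chi(s)W_{ww}\big)+O(\kappa+\sigma).$$

Since $W$ is 2-convex in $w$, the Hessian is bounded and has second eigenvalue at least $1/2$ for small $\kappa,\sigma$. Corresponding bounds, independent of $n$, hold in the original coordinates.

Suppose that $N=0$ and $|\nabla E_1-tf|\le\sigma^2$. Then $\partial_sE_1$, $\partial_{u'}E_1$ and $\partial_\tau E_1-t$ are all $O(\sigma^2)$. The first of these gives

$$r=\kappa\,(r\chi(r))'M+O(\sigma).$$

For small $\kappa,\sigma$ this forces $|r|<1$, so $r=\kappa M+O(\sigma)$. The other two give $V_w=O(\kappa+\sigma)$ and $t-\tau=O(\sigma^2)$. By (4.1), $r+\kappa\tau=O(\sigma)$, and hence

$$\tilde N=M+\tau=O(\sigma/\kappa).$$

Choose first $\kappa$ and then $\sigma$ small. Then $(w,\tau)$ is a $1/4$-solution of the hard system.

It remains to obtain the prescribed matrix $A$. Outside a ball of radius $R_1$, bounded independently of $n$, the function $E_1$ is a positive definite quadratic $\frac12u^TA_1u$. Its branch is $s=0$, $u'=0$, $\tau=t$, so (4.1) gives $a^TA_1^{-1}f+b=\theta\kappa\sigma$. For $0\le p\le1$, put

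$$A_p=\big((1-p)A^{-1}+pA_1^{-1}\big)^{-1}.$$

Then $a^TA_p^{-1}f+b\ge\min(\beta_0,\theta_0\kappa\sigma)$. If $N=0$ and $y=A_pu-tf$, we have

$$t\,(a^TA_p^{-1}f+b)=-a^TA_p^{-1}y .$$

Thus $|t|=O(|y|)$, and so $|y|\ge c_1|u|$ with $c_1>0$ independent of $n$ and $p$.

Let $p(u)$ be a fixed smooth step function of $-\nu\log|u|$, equal to 0 for $|u|\ge1$ and to 1 for $|u|\le r_0\equiv \exp(-1/\nu)$. The function $E_0=\frac12u^TA_{p(u)}u$ satisfies

$$\nabla E_0=A_{p(u)}u+O(\nu|u|),\qquad E_0''=A_{p(u)}+O(\nu).$$

For a small constant $\nu$, it is uniformly convex and $|\nabla E_0-tf|\ge c_1|u|/2$ on $N=0$.

Put $\varrho=r_0/R_1$. Let $E=\varrho^2E_1(u/\varrho)$ for $|u|\le r_0$ and $E=E_0$ elsewhere. Then $E\in\mathcal E(A,L,\mu)$ with $L,\mu$ independent of $n$. Take $\epsilon=\min(\varrho\sigma^2,c_1r_0/4)$. Any point with $N=0$ and $|G|\le\epsilon$ has $|u|<r_0$, and after scaling it yields a $1/4$-solution of the hard system. Each evaluation of $E$ needs at most one evaluation of that system. ∎

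These results apply to the two conditions considered in [4]. Start at a point of the outer branch, and choose the step so that the hyperplane $N=0$ passes through the origin.

For the pseudo-arclength condition $N^1$, the vector $(a,b)$ is the unit tangent, proportional to $(A^{-1}f,1)$. Here $\beta\ge1$, and $\theta>0$ unless $f$ is an eigenvector of $A$. For the coordinate condition $N^2$ with $j\le n$, we have $a=\pm e_j$ and $\beta=|(A^{-1}f)_j|$, and $\theta>0$ unless $f=\pm e_j$. Whenever these quantities stay away from zero, a single such step has exponential worst-case cost.

On the other hand, suppose that the $u$-part of $N^1$ is measured in the energy inner product $u^TAv$. Then $(a,b)$ is proportional to $(f,1)$, and Theorem 4.1 applies.

## 5. Concluding Remarks

An efficient solver for $G$ does not in general yield an efficient global solver for the coupled system. This is so even with one extra equation, a symmetric $G_u$ and only one noncontractive direction at each point. We have found two situations in which the cost is nevertheless independent of the dimension. One is that the negative eigenvalue is small compared with the rest of the spectrum. The other is that the continuation condition is a positive combination of the load $t$ and its conjugate displacement $f^Tu$.

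The lower bounds concern the worst case, and Theorem 4.2 concerns a long continuation step. They do not conflict with local convergence theory, and they do not cover known sparsity such as that of a discretized differential operator. The exponent in Theorem 2.1 is large, so Algorithm SSM is not practical as it stands. Theorems 2.1 and 3.1 place the loss of dimension independence at a negative eigenvalue whose size lies between two absolute constants. We have not determined its exact value.

## References

[1] Y. Babichenko and A. Rubinstein, *Communication Complexity of Approximate Nash Equilibria*, Proc. 49th ACM Symposium on Theory of Computing, 2017.

[2] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, *Min-Max Optimization Requires Exponentially Many Queries*, arXiv:2605.13806, 2026.

[3] J. Cerf, *La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie*, Publ. Math. IHES, 39(1970), pp. 5–173.

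[4] T.F. Chan, *An Approximate Newton Method for Coupled Nonlinear Systems*, Rapport de Recherche 294, INRIA, 1984.

[5] X. Chen and X. Deng, *Matching Algorithmic Bounds for Finding a Brouwer Fixed Point*, J. ACM, 55/3(2008).

[6] X. Chen and S.-H. Teng, *Paths Beyond Local Search: A Tight Bound for Randomized Fixed-Point Computation*, Proc. 48th IEEE Symposium on Foundations of Computer Science, 2007.

[7] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, *Exponential Lower Bounds for Finding Brouwer Fixed Points*, J. Complexity, 5(1989), pp. 379–416.

[8] H.B. Keller, Numerical Solution of Bifurcation and Nonlinear Eigenvalue Problems, P. Rabinowitz ed., *Applications of Bifurcation Theory*, pp. 359–384, Academic Press, New York, 1977.

[9] N. Linial and M. Saks, *Low Diameter Graph Decompositions*, Combinatorica, 13(1993), pp. 441–454.

[10] J. Mallet-Paret, *Negatively Invariant Sets of Compact Maps and an Extension of a Theorem of Cartwright*, J. Differential Equations, 22(1976), pp. 331–348.

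[11] C.H. Papadimitriou, *On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence*, J. Comput. System Sci., 48(1994), pp. 498–532.

[12] A. Rubinstein, *Settling the Complexity of Computing Approximate Two-Player Nash Equilibria*, Proc. 57th IEEE Symposium on Foundations of Computer Science, 2016.

[13] G.M. Shroff and H.B. Keller, *Stabilization of Unstable Procedures: The Recursive Projection Method*, SIAM J. Numer. Anal., 30(1993), pp. 1099–1120.
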